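\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Khinchine inequalities with real exponents for balanced signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ random signs conditioned to have sum zero. For every real $p\geq2$ we find
the best constant independent of $N$ in the $L_p$--$L_2$ Khinchine inequality: it is
$3^{1/2-1/p}$ for $p\leq4$ and the Gaussian constant for $p\geq4$. For every real $p\geq5$
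we also find the best constant for each even $N$. It is given by a hypergeometric random
variable. The threshold $5$ is exact, since for each $4<p<5$ the same formula fails for
infinitely many $N$.

\medskip

\noindent 2020 Classification: 60E15, 46B09

\noindent Keywords: Khinchine inequality, best constants, balanced signs, sampling without
replacement, hypergeometric distribution.
\end{abstract}

\section{Introduction}

Let $\delta,\delta_1,\delta_2,\ldots$ be independent Rademacher random variables, that is,
uniform on $\{-1,1\}$, and write $\|X\|_p=(\EE|X|^p)^{1/p}$. The Khinchine inequality, with
the best constant found by Haagerup \cite{H}, reads
\begin{equation}\label{haag}
 \Big\|\sum_i a_i\delta_i\Big\|_p\leq\gamma_p\|a\|_2,\qquad p\geq2,\quad a\in\ell_2 .
\end{equation}
Here $\gamma_p=\|G\|_p$ and $G$ is a standard Gaussian random variable.

We study the same question for \emph{balanced signs}. Let $N=2n$, let $\eps$ be uniformly
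distributed on
$$
 \Omega=\Big\{\eps\in\{-1,1\}^N:\ \sum_{i=1}^N\eps_i=0\Big\},
$$
and put $X_a=\sum_{i=1}^Na_i\eps_i$ for $a\in\R^N$. With $b=\frac1N\sum_ia_i$ one has
$$
 \|X_a\|_2^2=\frac N{N-1}\left(\|a\|_2^2-Nb^2\right).
$$
Motivated by work of O'Rourke \cite{OR} on random matrices, Spektor \cite{S} proved that
\begin{equation}\label{spek}
 \|X_a\|_p\leq\sqrt{2p}\,\left(\|a\|_2^2-Nb^2\right)^{1/2}\leq\sqrt{2p}\,\|X_a\|_2,
 \qquad p\geq2 .
\end{equation}
For even integers $p$, Herscovici and Spektor \cite{HS} gave an explicit upper bound for
$\EE|X_a|^p/\|a\|_2^p$. It is called the best constant there, but it is asymptotic to
$\sqrt{\pi N/2}\,\gamma_p^p$ and so is not optimal for large $N$. Lee and Kim \cite{LK},
improving on Barber \cite{B}, obtained a subgaussian bound for exchangeable variables. For
$X_a$ it gives the variance proxy $(1+O(1/N))\|X_a\|_2^2$. Ivanisvili and Xie \cite{IX}
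settled the case $p=1$: for $N\geq4$ the minimum of $\|X_a\|_1/\|X_a\|_2$ is
$\sqrt{(N-2)/(2N-2)}$.

Our first theorem gives the optimal replacement for the factor $\sqrt{2p}$ in front of
$\|X_a\|_2$.

\begin{theorem}\label{main}
Let $N$ be even and $a\in\R^N$. For every real $p\geq2$,
$$
 \|X_a\|_p\leq C_p\|X_a\|_2,\qquad\text{where}\qquad
 C_p=\begin{cases}3^{1/2-1/p},&2\leq p\leq4,\\ \gamma_p,&p\geq4.\end{cases}
$$
For $0<p\leq2$ one has $\|X_a\|_p\geq3^{1/2-1/p}\|X_a\|_2$. For each $p$, the constant is
the best one that does not depend on $N$.
\end{theorem}

Since $C_p<\sqrt p$, the theorem also improves the first inequality in (\ref{spek}) for
every $N$. For $2<p<4$ we have $C_p>\gamma_p$, so in this range balanced signs need a larger
constant than independent ones.

For $p\geq5$ we solve the problem in each dimension. When $a$ has $n$ ones and $n$ zeros,
the ratio $\|X_a\|_p/\|X_a\|_2$ equals
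$$
 H_p(N)=\frac{\sqrt{2n-1}}{n}
 \left(\binom{2n}{n}^{-1}\sum_{k=0}^n\binom nk^2|2k-n|^p\right)^{1/p}.
$$

\begin{theorem}\label{exact}
Let $p\geq5$ be real, or let $p=4$. For every even $N$ and every $a\in\R^N$,
\begin{equation}\label{flat}
 \|X_a\|_p\leq H_p(N)\,\|X_a\|_2 ,
\end{equation}
and the constant is attained. For every other $p>2$ there are infinitely many $N$ for which
(\ref{flat}) fails for some $a$.
\end{theorem}

We use the random pairing from \cite{S}. We also use the reduction to vectors with two
values that Lee and Kim \cite{LK} found for exponential moments; their argument carries over
to $|x|^p$ when $p>5$. Most of the work lies in comparing the resulting hypergeometric laws
with the Gaussian law and with each other, and in the range $4<p<5$, where this reduction is
not available.

Section~\ref{smain} contains the proof of Theorem~\ref{main}. In Section~\ref{hyp} we study
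the normalized central moments of hypergeometric variables and deduce Theorem~\ref{exact}.
The following question is not settled here; we comment on it in the last section.

\begin{prob}\label{probl}
Find the maximum of $\|X_a\|_p/\|X_a\|_2$ for a fixed even $N$ and $p\in(2,4)\cup(4,5)$.
\end{prob}

\section{Proof of Theorem~\ref{main}}\label{smain}

Throughout, $\Phi(x)=|x|^p$ and $Df(x)=f(x+1)-2f(x)+f(x-1)$. The variable $U$ is uniform on
$[-1,1]$ and $u$ is its density. The variables $\delta$, $U$, $G$ are independent of each
other and of everything else. Adding a constant to all $a_i$ does not change $X_a$. For
$N=2$ the variable $|X_a|$ is constant, and the inequalities in both theorems are trivial.

\subsection{Some identities}

As in \cite{S}, we generate $\eps$ by splitting $\{1,\ldots,N\}$ at random into pairs
$\{i_r,j_r\}$ and giving opposite signs to the members of each pair. Thus
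\begin{equation}\label{pair}
 X_a\overset{d}{=}\sum_{r=1}^n\delta_r(a_{i_r}-a_{j_r}).
\end{equation}
Put $V=\sum_r(a_{i_r}-a_{j_r})^2$ and $W=\sum_r(a_{i_r}-a_{j_r})^4$. Suppose that $N\geq4$
and $\sum a_i=0$, and write $s_k=\sum a_i^k$ and $\sigma=\|X_a\|_2$. Then
$V=s_2-2\sum_ra_{i_r}a_{j_r}$, and the sum of $a_ia_ja_ka_l$ over ordered quadruples of
distinct indices is $3s_2^2-6s_4$. Since $s_4\geq s_2^2/N$, we get
$$
 \EE V=\sigma^2=\frac{Ns_2}{N-1},\qquad
 \EE W=\frac{Ns_4+3s_2^2}{N-1}\geq\frac{4s_2^2}{N-1},
$$
\begin{equation}\label{var}
 \Var V=\frac{(2N-3)s_2^2-2Ns_4}{(N-1)(N-3)}-\frac{s_2^2}{(N-1)^2}
 \leq\frac{2(N-2)^2s_2^2}{(N-1)^2(N-3)} .
\end{equation}
Hence
\begin{equation}\label{four}
 \EE X_a^4=3\EE V^2-2\EE W\leq\left(3-\frac{2(N-4)}{N(N-3)}\right)\sigma^4,
\end{equation}
with equality when all $|a_i|$ are equal.

Next we record a form of the zero bias identity of Goldstein and Reinert \cite{GR}. For
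$i\neq j$, let $Y_{ij}$ be the balanced sum formed from the $N-2$ coefficients other than
$a_i,a_j$. Condition on the event $\eps_i\neq\eps_j$, which has probability $N/(2N-2)$. If
$f'$ is locally absolutely continuous, this gives
\begin{equation}\label{zb}
 \EE(\eps_i-\eps_j)f'(X_a)=\frac{N}{N-1}(a_i-a_j)\,\EE f''\big(Y_{ij}+(a_i-a_j)U\big).
\end{equation}

For $k+m=N$ let $X_{k,m}=\eps_1+\cdots+\eps_k$, with $X_{0,m}=0$ for all even $m\geq0$, and
write $E_{k,m}f=\EE f(X_{k,m})$. Then $E_{k,m}=E_{m,k}$, and $X_{k,m}$ has variance
$\sigma_{k,m}^2=km/(N-1)$. Given the pairing in (\ref{pair}), $X_{k,m}$ is a sum of $K$
independent signs, where $K\leq k$ and $K\equiv k\pmod2$. Summing (\ref{zb}) over
$i\leq k<j$ gives
\begin{equation}\label{stein}
 E_{k,m}(xf')=\sigma_{k,m}^2\,E_{k-1,m-1}(u*f''),\qquad k,m\geq1 .
\end{equation}
Conditioning on the partner of the index $1$ in the pairing gives, for $k\geq2$ and $m\geq1$,
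\begin{equation}\label{rec}
 (N-1)E_{k,m}f=(k-1)E_{k-2,m}f+m\,E_{k-1,m-1}\big(f+\tfrac12Df\big).
\end{equation}

\subsection{The case $p\leq4$ and optimality}

Let $\sigma=1$. The function $p\mapsto\log\EE|X_a|^p$ is convex, vanishes at $2$, and is at
most $\log3$ at $4$ by (\ref{four}). This proves both inequalities for $0<p\leq4$. They are
equalities for $X_{2,2}$, whose modulus is $2$ with probability $1/3$ and $0$ otherwise.

As $m\to\infty$, the variable $X_{k,m}$ converges in distribution to
$\delta_1+\cdots+\delta_k$. Letting then $k\to\infty$, we see that the constant for $p\geq4$
cannot be smaller than $\gamma_p$.

\subsection{The case $4<p\leq5$}

By the Cauchy--Schwarz inequality, $|X_a|\leq\sqrt{N-1}\,\sigma$. For $N=4$ this gives
$\EE|X_a|^p\leq3^{p/2-1}\sigma^p\leq\gamma_p^p\sigma^p$, because $\gamma_p^p$ is log-convex
in $p$ and equals $3^{p/2-1}$ at $p=2$ and $p=4$.

For $N=6$ we use also (\ref{four}) and get
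$\EE|X_a|^p\leq\frac{25}9\,5^{p/2-2}\sigma^p$. On $[4,5]$ the second derivative of
$\log\gamma_p^p$ is $\sum_{i\geq0}(p+1+2i)^{-2}\leq1/8$, so this function lies at most
$1/64$ below its chord. It remains to check the endpoints:
$$
 \tfrac{25}9<3e^{-1/64},\qquad \tfrac{25}9\sqrt5<6.25<8\sqrt{2/\pi}\,e^{-1/64}.
$$

Now let $N\geq8$, and let $a$ maximize $\EE|X_a|^p$ subject to $\sum a_i=0$ and $s_2=N/4$.
Then $\sigma^2=N^2/(4N-4)$. By the Lagrange multiplier rule,
$\EE\eps_i\Phi'(X_a)=\lambda a_i+\lambda'$ for all $i$. Multiplying by $a_i$ and summing
gives $\lambda s_2=p\,\EE|X_a|^p$. We may assume that $a_1$ is the largest coordinate and
$a_2$ the smallest. Put $h=a_1-a_2$. Then $h\geq1$, because $s_2\leq Nh^2/4$. By (\ref{zb}),
\begin{equation}\label{lagr}
 \EE|X_a|^p=(p-1)\,\sigma^2\,\EE|Y_{12}+hU|^{p-2}.
\end{equation}
Apply (\ref{pair}) to $Y_{12}$, let $V'$ be the corresponding sum of squares, and put
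$Z=V'+h^2/3$. Since $U\overset d=\sum_{i\geq1}2^{-i}\delta_i$, we can use (\ref{haag})
conditionally on the pairing. As $(p-1)\gamma_{p-2}^{p-2}=\gamma_p^p$, we obtain
$$
 \EE|X_a|^p\leq\gamma_p^p\,\sigma^2\,\EE Z^{p/2-1}.
$$
Since $p\leq5$, it is enough to show that $\EE Z^{3/2}\leq\sigma^3$.

After centering, the squares of the coefficients of $Y_{12}$ sum to at most
$N/4-h^2/2\leq(N-2)/4$. Put
$$
 v=\frac{(N-2)^2}{4(N-3)},\qquad
 \eta=\sigma^2-v-\frac13=\frac16\left(1-\frac3{(N-1)(N-3)}\right)>0 .
$$
Using $h\geq1$, and (\ref{var}) in dimension $N-2$, we find
\begin{align*}
 \EE Z&\leq\frac{N-2}{N-3}\left(\frac N4-\frac{h^2}2\right)+\frac{h^2}3
 \leq v+\frac13=\sigma^2-\eta,\\
 \Var Z&\leq\frac v2\left(1+\frac1{(N-3)(N-5)}\right)\leq3\eta\sigma^2 .
\end{align*}
The last inequality is equivalent to
$$
 \frac{v}{(N-3)(N-5)}+\frac{3\sigma^2}{(N-1)(N-3)}\leq\sigma^2-v .
$$
It holds because the left side decreases in $N$ and is less than $1/3$ at $N=8$, while the
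right side exceeds $1/3$. Therefore
$$
 (\EE Z^{3/2})^2\leq\EE Z\cdot\EE Z^2
 \leq(\sigma^2-\eta)^3+3\eta\sigma^2(\sigma^2-\eta)=\sigma^6-\eta^3\leq\sigma^6 .
$$

\subsection{The case $p>5$}

The first lemma and its proof are adapted from \cite[Lemma 3 and Proposition 2]{LK}.

\begin{lemma}\label{two}
Let $p>5$ and $N\geq4$. If $a$ maximizes $\EE|X_a|^p$ subject to $\sum a_i=0$ and
$\|a\|_2=1$, then its coordinates take only two values.
\end{lemma}

\begin{proof}
Suppose that $a_1,a_2,a_3$ are distinct and let $\omega(x)=\prod_{i\leq3}(x-a_i)$. For small
$|t|$, replace $a_1,a_2,a_3$ by the roots $x_i(t)$ of $\omega(x)=t$. This preserves their sum
and the sum of their squares. On the event $\eps_1=\eps_2=\eps_3$ the value of $X_a$ does not
change. Otherwise one of these three signs, say $\eps_i$, differs from the other two, and
$|X_a|$ becomes $|2x_i(t)+c|$ with $c$ independent of $t$. By exchangeability, the $p$-th
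moment equals
$$
 F(t)=\mathrm{const}+\sum_{i\leq3}g(x_i(t)),
$$
where $g$ is a positive combination of functions $|2x+c|^p$. Since $x_i'=1/\omega'(x_i)$,
$$
 F''(0)=\sum_{i\leq3}\left(\frac{g''(a_i)}{\omega'(a_i)^2}
 -\frac{g'(a_i)\,\omega''(a_i)}{\omega'(a_i)^3}\right).
$$
This is the divided difference of $g'$ at $a_1,a_1,a_2,a_2,a_3,a_3$. It is positive, because
$g^{(5)}$ is locally absolutely continuous and $g^{(6)}>0$ almost everywhere. This contradicts
maximality.
\end{proof}

For such a maximizer, $X_a$ is distributed as a multiple of some $X_{k,m}$. Let $\mathcal F$
be the class of even $f\in C^4(\R)$ for which $f^{(4)}$ is nonnegative, convex and of
polynomial growth. It contains $\Phi$ for $p\geq5$. For symmetric variables with finite
moments of all orders, write $X\preceq Y$ if $\EE f(X)\leq\EE f(Y)$ for all $f\in\mathcal F$.
Adding an independent variable of the same kind to both sides preserves this relation. The
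next lemma completes the proof of Theorem~\ref{main}.

\begin{lemma}\label{gauss}
If $k+m$ is even and positive, then $X_{k,m}\preceq\sigma_{k,m}G$.
\end{lemma}

\begin{proof}
We use the classical method of sign changes (see \cite{KN}) in the following form.

\smallskip\noindent
$(*)$ \emph{Let $X$ be symmetric, $\EE X^2=s^2$ and $\EE X^4\leq3s^4$. Let $\mu$ be the law
of $s^2G^2$ minus the law of $X^2$. If the measure $\prod_{i\leq3}(z-z_i)\,d\mu(z)$ is
nonnegative for some $z_1,z_2,z_3\geq0$, then $X\preceq sG$.}

\smallskip\noindent
Indeed, for $f\in\mathcal F$ and $\phi(z)=f(\sqrt z)$ we have
\begin{equation}\label{phi}
 \phi'(z)=\frac12\int_0^1f''(t\sqrt z)\,dt,\qquad
 \phi''(z)=\frac18\int_0^1(1-t^2)f^{(4)}(t\sqrt z)\,dt .
\end{equation}
So $\phi''$ is nonnegative and nondecreasing. Let $\phi_0$ be the quadratic that interpolates
$\phi$ at $z_1,z_2,z_3$, counted with multiplicity. Its coefficient of $z^2$ is nonnegative,
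and $\phi-\phi_0$ is a nonnegative function times $\prod(z-z_i)$. Hence
$\int\phi\,d\mu\geq\int\phi_0\,d\mu\geq0$, which proves $(*)$.

We argue by induction on $N=k+m$ and assume $k\geq m$. The case $m=0$ is trivial. For $m=1$
apply $(*)$ with nodes $0,1,1$, and for $k=m=2$ apply it with nodes $0,4,4$.

Let $k=m=3$. Every $f\in\mathcal F$ has the form
$c_0+c_2x^2+c_4x^4+\int(|x|-t)_+^5\,d\lambda(t)$, where $c_4\geq0$ and $\lambda$ is a positive
measure on $[0,\infty)$. The modulus of $X=X_{3,3}$ is $3$ with probability $1/10$ and $1$
otherwise. Put $Z=\sqrt{9/5}\,G$ and $M_j=\EE|Z|^j$. Then $\EE X^2=M_2$ and $\EE X^4=9<M_4$.
By H\"older's inequality,
$$
 M_6-tM_5\leq\EE(|Z|-t)_+|Z|^5\leq\big(\EE(|Z|-t)_+^5\big)^{1/5}M_6^{3/5}M_7^{1/5}.
$$
Here $M_6/M_5=\frac{15}8\sqrt{9\pi/10}>3$ and
$M_6^2/M_7=\frac{75}{16}\sqrt{\pi/2}\,(9/5)^{5/2}>25.5$, while $\EE|X|^5=25.2$. So for $t\geq0$
$$
 \EE(|Z|-t)_+^5\geq\frac{M_6^2}{M_7}\Big(1-\frac{tM_5}{M_6}\Big)_+^5
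 \geq\Big(1-\frac t3\Big)_+^5\EE|X|^5\geq\EE(|X|-t)_+^5 .
$$

In the remaining cases put $\alpha=m/(N-1)$, $v_0=\sigma_{k-2,m}^2$ and
$v_1=\sigma_{k-1,m-1}^2$. Let $Y$ equal $\delta+\sqrt{v_1}\,G$ with probability $\alpha$ and
$\sqrt{v_0}\,G$ otherwise. By (\ref{rec}) and the induction hypothesis, $X_{k,m}\preceq Y$,
and the two variances agree. Since $v_0-v_1=(k-m-1)/(N-3)$,
\begin{align*}
 \EE Y^4-3(\EE Y^2)^2&=3\alpha(1-\alpha)(1+v_1-v_0)^2-2\alpha\\
 &=2\alpha\left(\frac{6(k-1)(m-1)^2}{(N-1)(N-3)^2}-1\right)\leq0 .
\end{align*}
The inequality is immediate for $(k,m)=(4,2)$. For $n\geq4$ it follows from
$6(k-1)(m-1)^2\leq6(n-1)^3\leq(2n-1)(2n-3)^2$.

Write $Y$ as the sum of a variable $Y_0$ and an independent centered Gaussian variable of
variance $\min(v_0,v_1)$. Put $s^2=\EE Y_0^2$ and $w=|v_0-v_1|\in(0,1)$. Then
$\EE Y_0^4\leq3s^4$, and it suffices to apply $(*)$ to $Y_0$.

If $k>m$, then $Y_0$ is a mixture of $\delta$ and $\sqrt w\,G$, and $s^2>w$. The density of
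the continuous part of $Y_0$, divided by the density of $sG$, decreases to zero as a function
of $z=x^2$. Let $z_1$ be the first point where this ratio is at most $1$, and let $z_2=z_3=1$.

If $k=m$, then $Y_0$ is a mixture of $0$ and $\delta+\sqrt w\,G$, and $s^2=\alpha(1+w)>w$. The
same ratio is now $ce^{-c'z}\cosh(\sqrt z/w)$ with $c,c'>0$. It is log-concave and tends to
zero, so the set where it exceeds $1$ is a bounded interval. Let $z_2,z_3$ be its endpoints
(equal, if it is empty), and let $z_1=0$. In both cases $(*)$ applies.
\end{proof}

\section{Hypergeometric distribution}\label{hyp}

Let $\xi$ be hypergeometric with parameters $(2n,n,\ell)$, so that
$\PP(\xi=k)=\binom\ell k\binom{2n-\ell}{n-k}/\binom{2n}n$. Then $X_{\ell,N-\ell}$ has the law
of $2(\xi-\EE\xi)$. Put
$$
 h_p(N,\ell)=\frac{\|\xi-\EE\xi\|_p}{\|\xi-\EE\xi\|_2},\qquad1\leq\ell\leq n .
$$
In particular, $h_p(N,n)=H_p(N)$.

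\begin{proposition}\label{mono}
{\rm(i)} If $p\geq5$, then $h_p(N,\ell)\leq h_p(N,\ell+1)$ for $1\leq\ell<n$.

{\rm(ii)} If $2<p<4$, then $h_p(N,n-1)>h_p(N,n)$ for all sufficiently large odd $n$. If
$4<p<5$, the same holds for all sufficiently large even $n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{exact}]
For $p>5$ combine Lemma~\ref{two} with part (i). The case $p=5$ follows by continuity, and
the case $p=4$ is (\ref{four}). The last assertion follows from part (ii).
\end{proof}

The two variables compared in the proposition take values of opposite parity, so the
difference of their laws oscillates. We control it by a recursion with positive coefficients.

\subsection{A recursion}

Fix an odd integer $d\geq1$. For $\ell\geq0$ write $m=\ell+d$, and define the functionals
$$
 P_\ell=E_{\ell+1,m},\qquad Q_\ell=E_{\ell,m+1},\qquad
 R_\ell=\frac{mP_{\ell-1}-\ell Q_{\ell-1}}d\quad(\ell\geq1),\qquad R_0=Q_0 .
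$$
Since $d$ is fixed, $P_{\ell-1}=E_{\ell,m-1}$ and $Q_{\ell-1}=E_{\ell-1,m}$. Put
$\Delta_\ell=d/(m+\ell)$ and, for $\ell\geq1$,
$$
 c_\ell=\frac m{2(m+\ell-2)}\geq\frac14 .
$$
For $\ell\geq1$, (\ref{rec}) gives
\begin{align*}
 (m+\ell)P_\ell f&=\ell Q_{\ell-1}f+mP_{\ell-1}(f+\tfrac12Df),\\
 (m+\ell)Q_\ell f&=mP_{\ell-1}f+\ell Q_{\ell-1}(f+\tfrac12Df).
\end{align*}
Consequently,
\begin{align}
 P_\ell f-Q_\ell f&=\tfrac12\Delta_\ell\,R_\ell Df,\label{PQ}\\
 R_\ell f&=Q_{\ell-1}f+c_\ell\,R_{\ell-1}Df,\label{R}\\
 Q_\ell f&=\Delta_\ell R_\ell f+(1-\Delta_\ell)\,Q_{\ell-1}(f+\tfrac14Df).\label{Q}
\end{align}
Here (\ref{PQ}) holds also for $\ell=0$, and (\ref{R}) follows from it because
$R_\ell=Q_{\ell-1}+\frac md(P_{\ell-1}-Q_{\ell-1})$.

Given $1\leq\ell<n$ and $p>2$, take $d=N-2\ell-1$ and $\rho=d/(m+1)\in(0,1)$. Then
$\sigma_{\ell+1,m}^2=\sigma_{\ell,m+1}^2+\Delta_\ell=(1+\rho/\ell)\,\sigma_{\ell,m+1}^2$. Define
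$$
 J(y)=Q_{\ell-1}(u*\Phi'')\int_0^1\Big(1+\frac{ty}\ell\Big)^{p/2-1}dt .
$$
By (\ref{stein}), $\big((1+\rho/\ell)^{p/2}-1\big)Q_\ell\Phi=\frac12\Delta_\ell J(\rho)$. So
by (\ref{PQ}) and (\ref{R}), the inequality $h_p(N,\ell)\leq h_p(N,\ell+1)$ is equivalent to
\begin{equation}\label{goal}
 J(\rho)\leq Q_{\ell-1}D\Phi+c_\ell\,R_{\ell-1}D^2\Phi .
\end{equation}

\subsection{A lower bound for $R_\ell$}

Let $\tau(x)=(1-|x|)_+$, so that $Df=\tau*f''$.

\begin{lemma}\label{kernel}
Let $1<q\leq3$, $k(x)=|x|^{q-2}$ and $w=D(\tau*\tau*\tau)$. Put
$(\kappa,\nu)=(\frac49,\frac43)$ if $q\leq2$ and $(\kappa,\nu)=(\frac7{20},\frac{16}9)$ if
$q>2$. Then
$$
 q\,(w*k)\geq-4\kappa\,(u*k),\qquad q\,(\tau*k)\leq2\nu\,(u*k).
$$
\end{lemma}

\begin{proof}
The density $B=\tau*\tau*\tau$ is even and log-concave, and
$B(x)=\frac1{120}\sum_{i=0}^6(-1)^i\binom6i(3-i-x)_+^5$. Since $B(1)/B(0)=26/66<1/2$,
log-concavity gives $w(x)\geq0$ for $|x|\geq1$. On $[0,1]$ we have
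$120\,w(x)=-80+160x^2-100x^4+35x^5\geq-80(1-x^2)$. Thus
\begin{equation}\label{parab}
 w(x)\geq-\tfrac23(1-x^2)_+,\qquad\tau(x)\leq(1-x^2)_+ .
\end{equation}

Let $q\leq2$. Since $q/(q+1)\leq2/3$, by (\ref{parab}) it suffices to prove that
$$
 I(x):=\int_{-1}^1\Big(1-t^2-\frac2{q+1}\Big)k(x+t)\,dt\leq0\qquad\text{for }x\geq0 .
$$
For $x\geq1$ the function $k(x+t)+k(x-t)$ is nondecreasing in $t\in[0,1)$. The other factor
is decreasing on $[0,1]$ and has nonpositive mean, so Chebyshev's integral inequality
applies. For $0\leq x<1$ put $s=q-1\in(0,1]$. Integration gives
$$
 I(x)=\frac{2x}{q(q^2-1)}\Big((1+x)^s(s-x)-(1-x)^s(s+x)\Big).
$$
This is clearly nonpositive for $x\geq s$. For $x<s$ use
$\big(\frac{1+x}{1-x}\big)^s\leq\frac{1+x}{1-x}\leq\frac{s+x}{s-x}$.

Let $q>2$. Now $k$ is a positive mixture of indicators of half-lines. Since $q\leq3$, it
suffices to show that for all $y$
$$
 \int_{-\infty}^yw\geq-\frac7{15}\int_{-\infty}^yu,\qquad
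 \int_{-\infty}^y\tau\leq\frac{32}{27}\int_{-\infty}^yu .
$$
The integral of $w$ is the derivative at $y$ of the even unimodal function $\tau*B$. So it is
nonnegative for $y\leq0$ and vanishes at $0$. Both inequalities are now clear for $y\leq0$,
and for $y\geq1$ they follow from the case $y=1$. For $0\leq y\leq1$ they follow from
(\ref{parab}) and
$$
 \frac23\Big(y-\frac{y^3}3\Big)\leq\frac7{30}(1+y),\qquad
 \frac{1+2y-y^2}{1+y}\leq4-2\sqrt2<\frac{32}{27}.
$$
The first of these holds because $20y^3-39y+21\geq21-26\sqrt{13/20}>0$.
\end{proof}

\begin{lemma}\label{key}
Put $\theta=13/36$ if $d=1$ and $\theta=d/(d+3)$ if $d\geq3$. Let $j\geq2$ be an integer with
$p-2j>1$. Then $R_\ell D^j\Phi\geq\theta\,Q_\ell D^j\Phi$ for all $\ell\geq0$.
\end{lemma}

\begin{proof}
Put $q=p-2j$, $f=D^j\Phi$ and $g=Df$. Then $f$ is a positive multiple of $\tau^{*j}*|x|^q$, so
$f\geq0$ and $g\geq0$. We use induction on $\ell$, for all $j$ at once. The case $\ell=0$ is
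trivial.

Suppose that $\ell=1$, or that $\ell\geq2$ and $q>3$. Then
$R_{\ell-1}g\geq\theta Q_{\ell-1}g$, by $R_0=Q_0$ or by the induction hypothesis. Hence
(\ref{R}) gives $R_\ell f\geq\theta Q_{\ell-1}(f+g/4)\geq0$, and (\ref{Q}) gives
$\theta Q_\ell f\leq R_\ell f$.

It remains to treat $\ell\geq2$ and $1<q\leq3$. We use the notation of Lemma~\ref{kernel}.
Write $f=\tau*\tau*f_1$, where $f_1$ is a positive multiple of $\tau^{*(j-2)}*|x|^q$. Then
\begin{equation}\label{growth}
 xf'\leq qf,\qquad xf_1'\leq qf_1\leq qf .
\end{equation}
Indeed, if $F(x)=\EE|x+\zeta|^q$ with $\zeta$ bounded and centered, then $qF-xF'$ is the
covariance of $\zeta$ with an increasing function of $\zeta$. The bound $f_1\leq f$ is
Jensen's inequality.

Next, $g(x)/x$ is nonincreasing on $(0,\infty)$. Since $\tau^{*(j+1)}$ is even and unimodal,
it is enough to check this for $\int_{x-h}^{x+h}k$ with $h>0$ in place of $g$. That is, we need
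$$
 x\big(k(x+h)-k(x-h)\big)\leq\int_{x-h}^{x+h}k\qquad\text{for }x>0 .
$$
For $q\leq2$ the left side is nonpositive. For $q>2$ the function $k$ is concave on
$[0,\infty)$. If $x\leq h$, the integral is therefore at least $\frac12(x+h)k(x+h)$, which
suffices. If $x>h$, it is at least $h(k(x+h)+k(x-h))$, which suffices because $k(t)/t$ is
nonincreasing. As $g$ is even and nonnegative, it follows that
$$
 x\big(g(x+1)-g(x-1)\big)\leq g(x+1)+g(x-1)\qquad\text{for all integers }x .
$$

Given $X_{\ell-2,m-1}=x$, the next sign has mean $-x/(m-1)$. Hence
\begin{align*}
 (m-1)P_{\ell-2}\,g&=Q_{\ell-2}\Big(\frac{m-1-x}2\,g(x+1)+\frac{m-1+x}2\,g(x-1)\Big)\\
 &\geq(m-2)\,Q_{\ell-2}(g+\tfrac12Dg)\geq(\ell-1)\,Q_{\ell-2}(g+\tfrac12Dg).
\end{align*}
This means that $d\,R_{\ell-1}g\geq\frac12(\ell-1)Q_{\ell-2}Dg$. Note that $Dg=w*f_1''$ and
$2c_\ell(\ell-1)=\sigma_{\ell-1,m}^2$. Both $f''$ and $f_1''$ are convolutions of $k$ with
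positive measures, so Lemma~\ref{kernel} holds for them as well. With (\ref{stein}) and
(\ref{growth}) it gives
$$
 c_\ell R_{\ell-1}g\geq-\frac{\kappa}{dq}\,\sigma_{\ell-1,m}^2\,Q_{\ell-2}(u*f_1'')
 =-\frac\kappa{dq}\,Q_{\ell-1}(xf_1')\geq-\frac\kappa d\,Q_{\ell-1}f .
$$
So $R_\ell f\geq(1-\kappa/d)\,Q_{\ell-1}f\geq0$ by (\ref{R}). In the same way, using
$g=\tau*f''$ and $m\geq d+2$,
$$
 \frac{1-\Delta_\ell}4\,Q_{\ell-1}g\leq\frac{\nu\ell}{q(m+\ell)}\,Q_{\ell-1}(u*f'')
 =\frac{\nu\,Q_\ell(xf')}{q(m+1)}\leq\frac\nu{d+3}\,Q_\ell f .
$$
Inserting both bounds in (\ref{Q}), we obtain
$$
 R_\ell f\geq\Big(1-\frac\kappa d\Big)\Big(1-\frac\nu{d+3}\Big)Q_\ell f .
$$
For $d=1$ the factor equals $10/27$ or $13/36$, so it is at least $\theta$. For $d\geq3$ it is
at least $(1-\frac1{2d})\frac{d+1}{d+3}\geq\theta$.
\end{proof}

\subsection{Proof of Proposition~\ref{mono}}

\begin{proof}[Proof of (i)]
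By continuity we may assume $p>5$. Put $\psi(x)=\EE\Phi''(X_{\ell-1,m}+x)$ and
$$
 L(\beta)=Q_{\ell-1}(D\Phi+\beta D^2\Phi)=\int\psi\,(\tau+\beta D\tau).
$$
The function $L$ is affine and nondecreasing. By (\ref{goal}) and Lemma~\ref{key}, it suffices
to show that $J(\rho)\leq L(\theta c_\ell)$.

We use Eaton's theorem \cite{E} (see also \cite{K}): for $r\geq3$, the function
$x\mapsto\EE|\sum_i\sqrt{x_i}\,\delta_i|^r$ is Schur-concave on the nonnegative orthant. Given
the pairing and $|U|$, the variable $X_{\ell-1,m}+U$ is a Rademacher sum with $K\leq\ell-1$
coefficients equal to $1$ and one equal to $|U|$. For $0\leq s\leq1$, the vector
$(1+s/\ell)(1,\ldots,1,U^2,0)$ majorizes $(1,\ldots,1,U^2,s')$, where
$s'=s(K+U^2)/\ell\leq s$. Eaton's theorem with $r=p-2$ and the convexity of $\Phi''$ give
$$
 (1+s/\ell)^{p/2-1}\,\EE\psi(U)\leq\EE\psi(U+\sqrt s\,\delta).
$$
Let $Z$ be independent of $U$ and have density $|x|$ on $[-1,1]$, so that $Z^2$ is uniform on
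$[0,1]$. Then $J(y)\leq\EE\psi(U+\sqrt y\,Z)$ for $0\leq y\leq1$. We claim that
\begin{equation}\label{three}
 J(0)\leq L(1/12),\qquad J(2/3)\leq L(1/4),\qquad J(1)\leq L(1/2).
\end{equation}
By the first formula in (\ref{phi}), both $\psi$ and $u*\psi$ are nondecreasing convex
functions of $x^2$. For $0\leq\beta\leq1/2$, the function $\tau+\beta D\tau$ is the even
piecewise linear density with values $1-2\beta,\beta,0$ at $0,1,2$.

For $\beta=1/12$ this density has the same variance as $u$, and its difference with $u$ has
signs $+,-,+$ on $(0,2)$. This gives the first inequality. For $\beta=1/4$ the density is
$u*u$. The variables $\frac23Z^2$ and $U^2$ have equal means, and their quantile functions
$2t/3$ and $t^2$ cross once. So $\EE(u*\psi)(\sqrt{2/3}\,Z)\leq\EE(u*\psi)(U)$, which gives the
second inequality. For $\beta=1/2$ the density is $x/2$ on $[0,1]$ and $(2-x)/2$ on $[1,2]$.
The density of $U+Z$ is decreasing on $[0,1]$ and equals $x(2-x)/4\leq(2-x)/2$ on $[1,2]$.
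The two densities cross once on $(0,2)$, and the third inequality follows.

Since $J$ is convex, (\ref{three}) yields
$$
 J(\rho)\leq L\Big(\max\Big\{\frac{1+3\rho}{12},\frac{3\rho-1}4\Big\}\Big).
$$
The maximum is at most $\theta c_\ell$ exactly when
\begin{equation}\label{last}
 \frac{(2m-d-2)(m+1+3d)}{6m(m+1)}\leq\theta
 \quad\text{and}\quad
 \frac{(2m-d-2)(3d-m-1)}{2m(m+1)}\leq\theta .
\end{equation}
For $d=1$ the first inequality reads $(m-8)(m-9)\geq0$, which holds for integers, and the
second fraction is nonpositive. Let $d\geq3$. By the arithmetic--geometric mean inequality, the
first fraction is at most
$$
 \frac{(2m-d-2)(m+3d)}{6m^2}\leq\frac{(7d+2)^2}{72\,d(d+2)}\leq\frac d{d+3},
$$
the last step being $23d^3-31d^2-88d-12\geq0$. The numerator of the second fraction equals
$d(2d+3\ell-5)-2(\ell^2-1)$, and
$$
 2m(m+1)-(d+3)(2d+3\ell-5)=(\ell+1)d+2\ell^2-7\ell+15>0 .
$$
This proves (\ref{last}).
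\end{proof}

\begin{proof}[Proof of (ii)]
Now $d=1$ and $\ell=n-1$. Put $j=n-2$. Below, $c$ and $C$ denote positive constants that
depend only on $p$. The function $(\tau-u)*\Phi''$ is bounded above. Indeed, for $p<4$ it is
continuous and $O(|x|^{p-4})$ at infinity, and for $p>4$ it is nonpositive by convexity. Hence
$Q_{\ell-1}D\Phi\leq J(0)+C\leq J(\rho)+C$. To see that (\ref{goal}) fails, it is thus enough to
show that $R_jD^2\Phi\to-\infty$ as $j\to\infty$ with the stated parity.

Let $r_j(t)$ be the value of $R_j$ on the function $x\mapsto\cos tx$. Recall that
$R_j=(j+1)E_{j,j}-jE_{j-1,j+1}$, and that $E_{k,m}(\cos tx)=\EE\cos^Kt$ with $K\leq k$ and
$K\equiv k\pmod2$. Therefore
\begin{equation}\label{neg}
 (-1)^jr_j(t)\geq(j+1)|\cos t|^j\qquad\text{if }\cos t\leq0 .
\end{equation}
By (\ref{R}), $r_j(t)=Q_{j-1}(\cos tx)-2c_j(1-\cos t)\,r_{j-1}(t)$. Here $2c_j\to1/2$ and
$Q_{j-1}(x^2)\leq j$, so
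\begin{equation}\label{pos}
 |r_j(t)|\leq C,\qquad|1-r_j(t)|\leq C\min(1,jt^2)\qquad\text{if }\cos t\geq0 .
\end{equation}
Put $\hat\tau(t)=2(1-\cos t)/t^2\in[0,1]$. For $0<s<2$, the function $|x|^s$ is a positive
multiple of $\int_0^\infty(1-\cos tx)\,t^{-1-s}dt$. We apply this to $\Phi''$ or to
$\Phi^{(4)}$ in $D^2\Phi=D(\tau*\Phi'')$ and $D^2\Phi=\tau*\tau*\Phi^{(4)}$, respectively, and get
$$
 R_jD^2\Phi=\begin{cases}
 c\int_0^\infty\hat\tau(t)^2\,r_j(t)\,t^{3-p}\,dt,&2<p<4,\\[4pt]
 c\int_0^\infty\big(1-\hat\tau(t)^2\,r_j(t)\big)\,t^{3-p}\,dt,&4<p<5 .
 \end{cases}
$$
Take $j$ large, odd in the first case and even in the second. By (\ref{neg}), the interval
$|t-\pi|\leq j^{-1/2}$ contributes at most $-c\sqrt j$. By (\ref{neg}) and (\ref{pos}), the rest
contributes at most $C$ in the first case, and at most
$$
 C\int_0^\infty\min(1,jt^2)\,t^{3-p}\,dt\leq C'j^{(p-4)/2}
$$
in the second. Since $p<5$, the total tends to $-\infty$.
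\end{proof}

\section{Concluding Remarks}

We return to Problem~\ref{probl}. By Theorem~\ref{main}, the maximum in question is at most
$C_p$. By Proposition~\ref{mono}(ii), it exceeds $H_p(N)$ for all large $N$ in one residue class
modulo $4$.

\begin{remark}
For $2<p<4$ this can happen in small dimensions too. For instance,
$h_3(6,2)^3=\sqrt{5/2}>1.58$, whereas $H_3(6)^3=2\sqrt5/3<1.5$.
\end{remark}

\begin{remark}
For $4<p<5$ the sixth derivative of $|x|^p$ is negative away from the origin, so the proof of
Lemma~\ref{two} does not apply. We do not know whether a maximizer must take only two values in
this range. A natural candidate for the maximum is $\max\{h_p(N,n-1),\,h_p(N,n)\}$.
\end{remark}

\begin{thebibliography}{20}

\bibitem{B}
R.~F.~Barber,
{\it Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables,}
Electron. Commun. Probab. \textbf{29} (2024), 1--13.

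\bibitem{E}
M.~L.~Eaton,
{\it A note on symmetric Bernoulli random variables,}
Ann. Math. Statist. \textbf{41} (1970), 1223--1226.

\bibitem{GR}
L.~Goldstein, G.~Reinert,
{\it Stein's method and the zero bias transformation with application to simple random sampling,}
Ann. Appl. Probab. \textbf{7} (1997), 935--952.

\bibitem{H}
U.~Haagerup,
{\it The best constants in the Khintchine inequality,}
Studia Math. \textbf{70} (1981), 231--283.

\bibitem{HS}
O.~Herscovici, S.~Spektor,
{\it The best constant in the Khinchine inequality for slightly dependent random variables,}
arXiv:1806.03562.

\bibitem{IX}
P.~Ivanisvili, X.~Xie,
{\it Grokability in five inequalities,}
arXiv:2605.05193.

\bibitem{KN}
S.~Karlin, A.~Novikoff,
{\it Generalized convex inequalities,}
Pacific J. Math. \textbf{13} (1963), 1251--1279.

\bibitem{K}
R.~Komorowski,
{\it On the best possible constants in the Khintchine inequality for $p\geq3$,}
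Bull. London Math. Soc. \textbf{20} (1988), 73--75.

\bibitem{LK}
S.~Lee, I.~Kim,
{\it A sharper Hoeffding bound for weighted sums of exchangeable random variables,}
arXiv:2608.04900.

\bibitem{OR}
S.~O'Rourke,
{\it A note on the Marchenko--Pastur law for a class of random matrices with dependent entries,}
Electron. Commun. Probab. \textbf{17} (2012), no.~28, 1--13.

\bibitem{S}
S.~Spektor,
{\it Restricted Khinchine inequality,}
Canad. Math. Bull. \textbf{59} (2016), 204--210. Preprint version:
{\it Khinchine inequality for slightly dependent random variables,} arXiv:1708.08095.

\end{thebibliography}
\end{document}
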